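# LEARNING WHEN TO SELL UNDER ARBITRARILY MANY HIDDEN REGIMES: STOCHASTIC APPROXIMATION AT A NEARLY PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much price data is needed to learn when to sell a stock, or to exercise an American option, over a fixed horizon in an unknown regime-switching market. Return rates and switching intensities are bounded, and the volatility takes values in a known finite set. The number of hidden regimes is unrestricted. We construct a projected stochastic approximation algorithm whose expected average payoff over $n$ trades falls short of that of the best stopping rule by at most $n^{-1/2}\exp(C\log n/\log\log n)$. The comparison is with all rules based on the prices seen since purchase, not only with threshold rules. The constant $C$ depends on neither the number of regimes nor the number of trading dates. The trades may come from a single price history, and no ergodicity is needed. For selling a stock, with independent, continuously observed paths and at least two volatility levels, we prove a lower bound of the same form for every method. The results concern the amount of data; no bound on running time is claimed.

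## 1. Introduction.

Stochastic approximation improves a decision using noisy observations, without first identifying the system that produces them. This makes it attractive in finance, where prices are public and the mechanism behind them is not. A standard description of that mechanism is a geometric Brownian motion whose coefficients are modulated by a Markov chain. The investor sees neither the state of the chain nor its generator, and seldom knows how many states it has.

For this model, Zhang [16] optimized a target price and a stop-loss level. Yin, Liu, and Zhang [15] searched for the two levels by a finite difference recursion. Bao, Belu, Gershon, Liu, Yin, and Zhang [1] tested such recursions on stocks and American puts, and examined how their error depends on bias, noise, and stepsize. The question motivating [1] is whether prices alone can reveal the right time to sell, with no calibration and no estimation of the regime.

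As [1] acknowledges, threshold rules may be suboptimal. The optimal rule depends on the conditional distribution of the hidden state (see, for example, [12]), whose dimension grows with the number of regimes. One might therefore expect the data needed to learn that rule to grow without bound as regimes are added.

We show that this does not happen. Fix the horizon, bounds on the return rates and switching intensities, and a known finite set of volatility levels. Then one recursion competes with all stopping rules based on the prices since purchase, with average regret at most

$$n^{-1/2}\exp\Big(C\frac{\log n}{\log\log n}\Big)=n^{-1/2+o(1)}, \tag{1}$$

uniformly in the number of regimes. We also show that the correction to $n^{-1/2}$ is real. For selling a stock, with independent, continuously observed paths and at least two volatility levels, no method can do better than reduce the constant $C$. In particular, the rate $n^{-1/2}$ times a power of $\log n$ is unattainable there.

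Several lines of earlier work are close to this one. Christensen, Dexheimer, and Strauch [5] obtained minimax rates for data-driven stopping of a fully observed scalar ergodic diffusion, where thresholds are optimal. Kohler and Walk [8] proved consistency, without a rate, for stationary ergodic returns and finitely many dates. Bayer, Hager, Riedel, and Schoenmakers [2] showed that rules built from path signatures approximate the optimal value for very general processes; these are approximation theorems, not sample size bounds.

For hidden chains, likelihood theory such as [4] fixes the state space and assumes ergodicity. The discrete-time prediction bounds of Han, Jiang, and Wu [6] need no mixing, but they grow with the number of states. Gaussian location mixtures in $\mathbb R^m$ can be estimated at a nearly parametric rate whatever the number of components [7, 13]. The power of $\log n$ in those bounds grows with $m$, which here would be the number of trading dates. We know of no earlier rate for stopping under hidden regimes that is uniform in both the regimes and the dates.

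Our approach changes the parameter being updated. All the likelihoods in the model lie close to one linear space of dimension $n^{o(1)}$. A stopping rule therefore matters only through the projection of its payoff on that space. The expected payoff is nearly linear in this projection, and selling in installments, as proposed at the end of [1], makes the parameter set convex.

The tools are borrowed from several sources: orthogonal series estimation [3], expansions of mixture and filtering likelihoods [7, 10], bounded increments [11], and the projected gradient inequality of [17]. The lower bound combines Assouad's hypercube method (see [14]) and hypercontractivity [9] with a family of chains constructed for this problem.

Section 2 describes the algorithms. Section 3 bounds their error in terms of bias, noise, and stepsize, and derives (1). Section 4 proves the lower bounds. Section 5 discusses threshold rules, the volatility assumption, and open questions.

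## 2. Recursive Algorithms.

Fix a horizon $T>0$ and a set $\Sigma\subset(0,\infty)$ of $r$ volatility levels. The set $\mathbb T$ of trading dates is either $[0,T]$ or a finite subset containing $0$ and $T$, such as the daily closes. Prices are measured in units of the purchase price, so $S(0)=1$.

The algorithms are built from an artificial reference market with law $Q$. Under $Q$, let $N$ be a unit rate Poisson process, let $\ell_0,\ell_1,\ldots$ be uniform on $\Sigma$, and let $Y$ be a Brownian motion, all independent. Set

$$dS(t)=\ell_{N(t)}S(t)\,dY(t). \tag{2}$$

In Sections 2 and 3, $\|\cdot\|_p$ is the norm of $L^p(Q)$.

Let $\mathcal G_t$ be generated by $\{S(s):s\in\mathbb T,\ s\le t\}$, made right continuous and completed under $Q$. A *rule* is a $\mathbb T$-valued $\mathcal G_t$-stopping time $\tau$. It earns $G(\tau)$, where $\{G(t):t\in\mathbb T\}$ is a given adapted, right continuous process. We require that

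$$\|G(\tau)\|_2\le R\quad\text{for every rule }\tau. \tag{3}$$

This holds, with $R$ independent of $\mathbb T$, for the discounted price $e^{-\rho t}S(t)$ with $\rho\ge0$ and for the discounted payoff of a put.

### 2.1. Algorithm for Stock Liquidation.

Define Hermite polynomials by

$$e^{hy-h^2u/2}=\sum_{m\ge0}h^m\,\mathrm{He}_m(y,u).$$

On $\{N(T)=k\}$, the jumps of $N$ divide $[0,T]$ into intervals of lengths $u_0,\ldots,u_k$. Let $y_0,\ldots,y_k$ be the increments of $Y$ over these intervals. For an integer $K\ge1$, let $U$ be the span of the functions

$$E_Q\Big[1\{N(T)=k,\ (\ell_0,\ldots,\ell_k)=s\}\prod_{l=0}^k\mathrm{He}_{\alpha_l}(y_l,u_l)\,\Big|\,\mathcal G_T\Big], \tag{4}$$

where $k\le K$, $s\in\Sigma^{k+1}$, and $\alpha_0+\cdots+\alpha_k\le K$. These are functions of the observed prices. The dimension $d$ of $U$ satisfies

$$d\le\sum_{k=0}^K r^{k+1}\binom{K+k+1}{k+1}\le r^{K+1}\binom{2K+2}{K+1}\le(4r)^{K+1}. \tag{5}$$

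Let $\Psi=(\psi_1,\ldots,\psi_d)'$ be an orthonormal basis of $U$. Represent a rule by the vector

$$\vartheta(\tau)=E_Q[\Psi\,G(\tau)]\in\mathbb R^d.$$

By Bessel's inequality, $|\vartheta(\tau)|\le R$. Given the number $n$ of trades, we can thus choose finitely many rules $\tau^1,\tau^2,\ldots$ such that every $\vartheta(\tau)$ is within $1/n$ of some $\vartheta(\tau^l)$. Let $H$ be the convex hull of the points $\vartheta(\tau^l)$.

Write each $\theta\in H$ as a convex combination $\sum_lq_l(\theta)\vartheta(\tau^l)$ with Borel weights. The *schedule* $\theta$ sells the fraction $q_l(\theta)$ of the holding at time $\tau^l$, and earns $\sum_lq_l(\theta)G(\tau^l)$. Selling everything at $\tau^l$ with probability $q_l(\theta)$ gives the same expected payoff. No data have been used so far.

The recursion has a stepsize $\varepsilon>0$ and a truncation level $\Lambda>0$. Put

$$\Delta=\Psi\,1\{|\Psi|^2\le\Lambda\}.$$

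1. Initialization: Choose any $\theta_1\in H$.

2. Trading: In the $i$th trade, use the schedule $\theta_i$. Record the prices $X_i$ on all dates in $\mathbb T$, including those after the sale.

3. Update: With $\Delta_i=\Delta(X_i)$ and $\Pi_H$ the Euclidean projection, set

$$\theta_{i+1}=\Pi_H[\theta_i+\varepsilon\Delta_i]. \tag{6}$$

### 2.2. Algorithm for Valuing American Options.

When $G$ is an option payoff, (6) produces exercise schedules. The same increments give an estimate of the value,

$$\widehat V_n=\max_{\theta\in H}\ \frac1n\sum_{i=1}^n\theta'\Delta_i. \tag{7}$$

This value is taken under the law that generates the data. It is an arbitrage price when that law is a pricing measure.

## 3. Bias, Noise, and Rate of Convergence.

Fix $\lambda,B>0$. Let $\mathcal P$ be the set of laws, restricted to $\mathcal G_T$, of prices satisfying

$$dS(t)=S(t)\big(\mu_{N(t)}\,dt+\sigma_{N(t)}\,dW(t)\big). \tag{8}$$

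Here $N$ is a Poisson process of rate $\lambda$, $W$ is a Brownian motion, and $(\mu_l,\sigma_l)_{l\ge0}$ is a random sequence in $[-B,B]\times\Sigma$ with an arbitrary distribution. The three are independent.

By uniformization, $\mathcal P$ contains every Markov regime-switching model with coefficients in $[-B,B]\times\Sigma$ and exit rates at most $\lambda$. The state space and the initial distribution are arbitrary.

Write $J_P(\tau)=E_PG(\tau)$ and $V(P)=\sup_\tau J_P(\tau)$. Let $J_P(\theta)$ be the expected payoff of the schedule $\theta$. We use the following conditions.

(A1) The payoff satisfies (3).

(A2) The records $X_i$ are adapted to a filtration $\{\mathcal F_i\}$. The conditional law $P_i$ of $X_i$ given $\mathcal F_{i-1}$ belongs to $\mathcal P$ w.p.1.

Define the benchmark and the average regret by

$$V_n=\sup_\tau\frac1n\sum_{i=1}^nJ_{P_i}(\tau),\qquad \mathcal R_n=E\Big[V_n-\frac1n\sum_{i=1}^nJ_{P_i}(\theta_i)\Big]. \tag{9}$$

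By Lemma 3.2 below and the separability of $L^2(Q)$, the supremum may be taken over a fixed countable set of rules.

Condition (A2) covers two main cases. In the first, the records are independent with common law $P\in\mathcal P$. Then $V_n=V(P)$. The *averaged schedule*, which assigns a fraction $1/n$ of a new holding to each $\theta_i$, has expected payoff $V(P)-\mathcal R_n$.

In the second, the records are consecutive pieces of length $T$ of one Markov regime-switching price history, each divided by its initial price. Let $\mathcal F_i$ be generated by the chain and the Brownian motion up to time $iT$. The Markov property gives (A2). If the chain is stationary and $P$ is the law of one piece, then $EV_n\ge V(P)$.

**THEOREM 3.1.** *Assume* (A1) *and* (A2), *and take*

$$K=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\qquad\Lambda=n^3,\qquad\varepsilon=n^{-1/2}. \tag{10}$$

*There are $C$ and $n_0$, depending only on $T,\Sigma,\lambda,B,R$, such that for $n\ge n_0$,*

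$$\max\big\{\mathcal R_n,\ E|\widehat V_n-V_n|\big\}\le n^{-1/2}\exp\Big(C\frac{\log n}{\log\log n}\Big).$$

Note that the algorithm does not use $\lambda$ or $B$.

### 3.1. Rate of Convergence: Finite Horizon.

Put $g=\max(2,r\lambda)$, $h=B/\min\Sigma$, and $\kappa=g^2+h^2$. For $p>1$, define

$$M_p=r\exp\{T(1+g^p+ph^2/2)\},\qquad \beta_K=re^{(1+\kappa/2)T}\Big(\frac{(\kappa T)^K}{K!}\Big)^{1/2}.$$

The first lemma is the step that removes the number of regimes from the problem.

**LEMMA 3.2.** *Every $P\in\mathcal P$ has a density $L$ with respect to $Q$ on $\mathcal G_T$. It satisfies $\|L\|_p\le M_p$ and $\inf_{f\in U}\|L-f\|_2\le\beta_K$.*

**Proof.** By Minkowski's inequality, both bounds are preserved under mixtures. We may therefore suppose that the sequence $(\mu_l,\sigma_l)$ is deterministic.

Put $h_l=\mu_l/\sigma_l$ and $Y(t)=W(t)+\int_0^th_{N(s)}ds$. The price in (8) is then a function of $(N,(\sigma_l)_{l\le N(T)},Y)$. The price in (2) is the same function of $(N,(\ell_l)_{l\le N(T)},Y)$. By the Cameron–Martin formula, the law of the first triple on $[0,T]$ has a density $\mathcal L$ with respect to that of the second. On $\{N(T)=k\}$,

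$$\mathcal L=e^{(1-\lambda)T}\lambda^kr^{k+1}\,1\{\ell_l=\sigma_l,\ l\le k\}\ \prod_{l=0}^k e^{h_ly_l-h_l^2u_l/2}.$$

Hence $L=E_Q[\mathcal L\mid\mathcal G_T]$.

The factor in front of the product is at most $re^Tg^k$. Given $N$ and the $\ell_l$, the $p$th moment of the product is at most $e^{p^2h^2T/2}$. Since $E_Qg^{pN(T)}\le e^{Tg^p}$, we obtain $\|L\|_p\le\|\mathcal L\|_p\le M_p$.

Next, expand the product in Hermite polynomials. Given $N$ and the $\ell_l$, its parts of different total degrees are orthogonal. The part of degree $m$ has second moment

$$\frac{(\sum_lh_l^2u_l)^m}{m!}\le\frac{(h^2T)^m}{m!}.$$

Obtain $\mathcal L_K$ from $\mathcal L$ by keeping only $k\le K$ and $m\le K$. Using $\sum_{m>K}x^m/m!\le e^xx^K/K!$, we get

$$\|\mathcal L-\mathcal L_K\|_2^2\le r^2e^{2T}\Big[e^{h^2T}\sum_{k>K}\frac{(g^2T)^k}{k!}+e^{g^2T}\sum_{m>K}\frac{(h^2T)^m}{m!}\Big]\le\beta_K^2.$$

By (4), $E_Q[\mathcal L_K\mid\mathcal G_T]$ belongs to $U$. Conditional expectation is a contraction, so the second bound follows. □

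The bias and the noise of the recursion are measured by

$$b=R\big(\beta_K+M_4(d/\Lambda)^{1/4}\big),\qquad v=d\,M_p\,\Lambda^{1/p},$$

where $p>1$ is at our disposal.

**LEMMA 3.3.** *Under* (A1), *for every $P\in\mathcal P$ and every rule $\tau$,*

$$|J_P(\tau)-\vartheta(\tau)'E_P\Delta|\le b,\qquad E_P|\Delta|^2\le v.$$

*Consequently, $|J_P(\theta)-\theta'E_P\Delta|\le b$ for all $\theta\in H$.*

**Proof.** Let $f=\vartheta(\tau)'\Psi$, the orthogonal projection of $G(\tau)$ on $U$. Then

$$J_P(\tau)-\vartheta(\tau)'E_P\Delta=E_Q[L(G(\tau)-f)]+E_Q[Lf\,1\{|\Psi|^2>\Lambda\}].$$

The function $G(\tau)-f$ is orthogonal to $U$ and has norm at most $R$. Thus the first term is at most $R\beta_K$ in absolute value. Since $E_Q|\Psi|^2=d$, the event in the second term has $Q$-probability at most $d/\Lambda$. Hölder's inequality bounds that term in absolute value by $RM_4(d/\Lambda)^{1/4}$.

For the noise, let $1/p+1/q=1$. Since $|\Delta|^2\le\Lambda$ and $E_Q|\Delta|^2\le d$,

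$$E_P|\Delta|^2\le M_p\big(E_Q|\Delta|^{2q}\big)^{1/q}\le M_p(\Lambda^{q-1}d)^{1/q}\le v.$$

The last assertion follows by taking convex combinations. □

**PROPOSITION 3.4.** *Under* (A1) *and* (A2), *for any $K,\Lambda,\varepsilon$, and $n$,*

$$E|\widehat V_n-V_n|\le b+(R+1)\sqrt{v/n}, \tag{11}$$

$$\mathcal R_n\le\frac{2R^2}{\varepsilon n}+\frac{\varepsilon v}{2}+2b+(R+1)\sqrt{v/n}. \tag{12}$$

**Proof.** Let $\bar\Delta_i=E[\Delta_i\mid\mathcal F_{i-1}]$, so that $|\bar\Delta_i|\le\sqrt v$. By Lemma 3.3 and the choice of $H$,

$$\Big|V_n-\max_{\theta\in H}\frac1n\sum_i\theta'\bar\Delta_i\Big|\le b+\frac{\sqrt v}{n}.$$

The maximum here differs from $\widehat V_n$ by at most $(R/n)|\sum_i(\Delta_i-\bar\Delta_i)|$. The sum is a martingale with second moment at most $nv$. This proves (11).

Now fix $\theta\in H$ and use $|\theta_i-\theta|^2$ as a Liapunov function. Projection does not increase the distance to $\theta$, so

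$$|\theta_{i+1}-\theta|^2\le|\theta_i-\theta|^2-2\varepsilon(\theta-\theta_i)'\Delta_i+\varepsilon^2|\Delta_i|^2.$$

Sum over $i$, use $|\theta_1-\theta|\le2R$, and maximize over $\theta$. This gives

$$\widehat V_n-\frac1n\sum_i\theta_i'\Delta_i\le\frac{2R^2}{\varepsilon n}+\frac{\varepsilon}{2n}\sum_i|\Delta_i|^2.$$

Since $\theta_i$ is $\mathcal F_{i-1}$-measurable,

$$E\theta_i'\Delta_i=E\theta_i'\bar\Delta_i\le EJ_{P_i}(\theta_i)+b.$$

Taking expectations and applying (11) yields (12). □

**Proof of Theorem 3.1.** With the choice (10), $\log K!=(2+o(1))\log n$, so $\beta_K=n^{-1+o(1)}$. By (5), $\log d=O(\log n/\log\log n)$. Hence $b\le n^{-3/4+o(1)}$.

Take $p=\log\log n/(2\log g)$, which exceeds $1$ for large $n$. Then $g^p=\sqrt{\log n}$, and

$$\log M_p=O(\sqrt{\log n}),\qquad\log\Lambda^{1/p}=6\log g\,\frac{\log n}{\log\log n}.$$

Thus $\log v=O(\log n/\log\log n)$. Substitution in (11) and (12) completes the proof. □

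### 3.2. Rate of Convergence: Perpetual Options.

The constants above are explicit in $T$, so the horizon may grow with $n$. This gives a polynomial rate for the perpetual put, still uniformly in the number of regimes.

**COROLLARY 3.5.** *Let the trading dates be $[0,\infty)$ or the nonnegative integers, and suppose $0\le G(t)\le Re^{-\rho t}$ with $\rho>0$. Given $n$ independent paths from a model* (8), *the averaged schedule can be tuned so that its expected payoff is within $Cn^{-\gamma}$ of the perpetual optimal value. The tuning and the constants $C,\gamma>0$ depend only on $\Sigma,\lambda,B,\rho,R$ (and, for the tuning, on $n$).*

**Proof.** Restricting the rules to an integer horizon $T\ge1$ costs at most $Re^{-\rho T}$. Take $K=K_0T$. Since $(\kappa T)^K/K!\le(e\kappa/K_0)^{K_0T}$, a sufficiently large fixed integer $K_0$ gives $\beta_K\le re^{-\rho T}$.

Take $\Lambda=dM_4^4e^{4\rho T}$ and $p=2$. Then $b\le R(r+1)e^{-\rho T}$, and $v\le e^{C_0T}$ for some $C_0$ independent of $T$. With $\varepsilon=n^{-1/2}$ and $T=\lfloor\log n/(4C_0)\rfloor$, inequality (12) bounds the total loss by $O(n^{-1/4}+n^{-\rho/(4C_0)})$. □

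## 4. Lower Bounds.

In this section, $\mathbb T=[0,T]$ and $G=S$, so the investor maximizes the expected sale price. Define the minimax loss

$$\mathcal M_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}\big\{V(P)-EJ_P(\hat\tau)\big\}.$$

The infimum is over all procedures that choose a rule, possibly at random, from $n$ independent paths with law $P$. Schedules are included through randomization.

**THEOREM 4.1.** *Suppose $r\ge2$ and $\lambda,B>0$. There are $c,C>0$ such that for all sufficiently large $n$,*

$$n^{-1/2}\exp\Big(c\frac{\log n}{\log\log n}\Big)\le\mathcal M_n\le n^{-1/2}\exp\Big(C\frac{\log n}{\log\log n}\Big).$$

*The lower bound remains true if $\mathcal P$ is restricted to finite-state Markov regime-switching models.*

The upper bound is Theorem 3.1 applied to the averaged schedule. For the lower bound, we let a hidden random word drive the return rate until the volatility changes. Afterwards the return rate is a small unknown function of that word. An investor who knows the function can profit from the earlier prices, but the function has too many coefficients to be learned.

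Throughout the proof,

$$A=2^{13},\quad M=144A^4,\quad j=\Big\lfloor\frac{\log n}{16M\log\log n}\Big\rfloor,\quad k=Mj,\quad D=\binom kj.$$

Note that $M^j\le D\le2^k$. The letters $c$ and $C$ denote positive constants that depend only on $T,\Sigma,\lambda,B$.

### 4.1. A Family of Wiener Functionals.

Let $w_0,\ldots,w_k$ be independent uniform signs. Let $\widetilde N(s)$ count how many of $k$ independent uniform points of $[0,1]$ lie in $[0,s]$. Let $\widetilde Y$ be a Brownian motion. Take these three objects independent.

For $x\in\mathbb R^D$, indexed by the $j$-element subsets $I$ of $\{1,\ldots,k\}$, define

$$f_x(w)=\sum_Ix_I\prod_{l\in I}w_l,$$

$$\Phi_{x,\gamma}=E\Big[f_x(w)\exp\Big(\gamma\int_0^1w_{\widetilde N(s)}\,d\widetilde Y(s)-\frac{\gamma^2}2\Big)\,\Big|\,\widetilde Y\Big].$$

Fix $\gamma_0>0$ and put $|x|_*=\|\Phi_{x,\gamma_0}\|_2$. In this subsection, norms are taken under Wiener measure.

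**LEMMA 4.2.** *For all sufficiently large $j$ and all $x\in\mathbb R^D$:*

(a) $|x|_*\ge\gamma_0^j\,2^{-k}(3k)^{-j/2}|x|$;

(b) $\|\Phi_{x,\gamma}\|_2\le|x|_*$ *and* $\|\Phi_{x,\gamma}\|_4\le2\cdot3^j|x|_*$ *for* $0<\gamma\le\gamma_0$;

(c) $\|\Phi_{x,\gamma}\|_2\ge2^{-j-1}|x|_*$ *for* $\gamma_0/\sqrt2\le\gamma\le\gamma_0$.

**Proof.** The chaos expansion of the stochastic exponential gives $\Phi_{x,\gamma}=\sum_m\gamma^m\Phi_x^{(m)}$. Here $\Phi_x^{(m)}$ is the iterated Itô integral, over $0<s_1<\cdots<s_m<1$, of

$$\varphi_m(s)=E\Big[f_x(w)\prod_{l=1}^mw_{\widetilde N(s_l)}\Big].$$

Since $Ef_x(w)^2=|x|^2$, we have $|\varphi_m|\le|x|$. Therefore $\|\Phi_x^{(m)}\|_2^2\le|x|^2/m!$.

Consider $m=j$. The monomial indexed by $I=\{i_1<\cdots<i_j\}$ survives averaging over $w$ exactly when $\widetilde N(s_l)=i_l$ for all $l$. Put $s_0=i_0=0$, $s_{j+1}=1$, and $i_{j+1}=k$. Write $u_l=s_{l+1}-s_l$ and $\alpha_l(I)=i_{l+1}-i_l$. The multinomial formula gives

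$$\varphi_j=k!\,q(u),\qquad q(u)=\sum_Ix_I\prod_{l=0}^j\frac{u_l^{\alpha_l(I)}}{\alpha_l(I)!}.$$

The polynomial $q$ is homogeneous of degree $k$, and distinct sets $I$ have distinct multi-indices $\alpha(I)$.

The Laguerre polynomials are orthonormal for $e^{-u}du$ on $[0,\infty)$, and the one of degree $m$ has leading coefficient $(-1)^m/m!$. Hence, in the expansion of $q$ in products of Laguerre polynomials, the coefficient with index $\alpha(I)$ is $(-1)^kx_I$. By homogeneity and Bessel's inequality,

$$(2k+j)!\int_{0<s_1<\cdots<s_j<1}q^2\,ds=\int_{\mathbb R_+^{j+1}}q(u)^2e^{-\sum_lu_l}\,du\ge|x|^2.$$

Since $(2k+j)!/(k!)^2\le4^k(3k)^j$, it follows that

$$\|\Phi_x^{(j)}\|_2^2\ge4^{-k}(3k)^{-j}|x|^2. \tag{13}$$

This proves (a).

Let $\Xi=\sum_{m\le2j}\gamma_0^{2m}\|\Phi_x^{(m)}\|_2^2$. By (13), $\Xi\ge e^{-j\log j-O(j)}|x|^2$. On the other hand,

$$\sum_{m>2j}(3\gamma_0^2)^m\|\Phi_x^{(m)}\|_2^2\le e^{3\gamma_0^2}\frac{(3\gamma_0^2)^{2j}}{(2j)!}|x|^2=e^{-2j\log j+O(j)}|x|^2.$$

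For large $j$, this tail is at most $\Xi$, uniformly in $x$. Thus

$$\Xi\le|x|_*^2\le2\Xi,\qquad\|\Phi_{x,\sqrt3\gamma_0}\|_2^2\le(9^j+1)\Xi.$$

The norm $\|\Phi_{x,\gamma}\|_2$ is nondecreasing in $\gamma$. Nelson's inequality [9] states that $\|\sum_m3^{-m/2}Z_m\|_4\le\|\sum_mZ_m\|_2$ when each $Z_m$ lies in the $m$th Wiener chaos. It gives $\|\Phi_{x,\gamma}\|_4\le\|\Phi_{x,\sqrt3\gamma}\|_2$, and (b) follows. Finally, $\|\Phi_{x,\gamma}\|_2^2\ge4^{-j}\Xi$ when $\gamma^2\ge\gamma_0^2/2$. This gives (c). □

### 4.2. Proof of the Lower Bound in Theorem 4.1.

(i) *The models.* Choose distinct $\sigma',\sigma''\in\Sigma$. Put $\nu=\lambda/2$, $h_0=B/(2\sigma')$, and $\gamma_0=h_0\sqrt T$. Define

$$\varrho=\gamma_0^j\,2^{-3k/2}(3k)^{-j/2},\qquad\bar\pi=\frac{(\nu T)^k}{k!},\qquad\delta=\frac{(2A)^j}{\sqrt n},\qquad a=\frac{\delta}{\bar\pi\varrho}.$$

We have $\log(a\sqrt n)=(M+\frac12)j\log j+O(j)$ and $j\log j\le\log n/(16M)$. Hence $a\le n^{-1/4}$ for large $n$.

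Let $w$ be as above, extended by $w_l=0$ for $l>k$. Let $N$ be a Poisson process of rate $\nu$, and let $\zeta$ be exponential with rate $\nu$. Take $w,N,\zeta$ independent, and set

$$\xi_x=f_x(w)\,1\{N(\zeta)=k\}.$$

If $|x|_*\le\varrho$, Lemma 4.2(a) gives $|\xi_x|\le\sqrt D\,|x|\le1$. For such $x$, let $P_x$ be the model with

$$(\text{return rate},\ \text{volatility})=\begin{cases}\big(\tfrac B2(1+w_{N(t)}),\ \sigma'\big),&t<\zeta,\\[2pt] \big(\sigma''a\xi_x,\ \sigma''\big),&t\ge\zeta.\end{cases}$$

These coefficients are functions of the process $(w,\ \min(N(t\wedge\zeta),k+1),\ 1\{t\ge\zeta\})$. It is a finite Markov chain with exit rates at most $\lambda$. So the model belongs to $\mathcal P$ for large $n$.

We realize these models on one space. Under $\widetilde P$, let $Y$ be a Brownian motion independent of $(w,N,\zeta)$. Let $dS/S=(B/2)dt+\sigma'dY$ before $\zeta$, and $dS/S=\sigma''dY$ afterwards. Put $Z=Y(T)-Y(\zeta\wedge T)$ and

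$$\mathcal E=\exp\Big(h_0\int_0^{\zeta\wedge T}w_{N(t)}\,dY(t)-\frac{h_0^2}2\int_0^{\zeta\wedge T}w_{N(t)}^2\,dt\Big),$$

$$\mathcal E_x=\exp\Big(a\xi_xZ-\frac{a^2\xi_x^2}{2}(T-\zeta)^+\Big).$$

Then $dP_x=\mathcal E\mathcal E_x\,d\widetilde P$. In particular, $dP_0=\mathcal E\,d\widetilde P$. Norms in the rest of the proof refer to $\widetilde P$.

(ii) *The signal.* The price path is measurable with respect to $\mathcal O=\sigma(\zeta,Y)$. For every $x\in\mathbb R^D$, define

$$F_x=1\{\zeta<T\}\,\widetilde E[\xi_x\mathcal E\mid\mathcal O].$$

This is linear in $x$. Given $N(z)=k$, the jump times of $N$ in $[0,z]$ are uniform order statistics. Therefore, on $\{\zeta=z\}$ with $z<T$,

$$F_x=\pi(z)\,\Phi_{x,h_0\sqrt z},\qquad\pi(z)=e^{-\nu z}\frac{(\nu z)^k}{k!}\le\bar\pi,$$

where $\Phi$ is evaluated at $\widetilde Y(s)=Y(zs)/\sqrt z$. Lemma 4.2(b) yields

$$\|F_x\|_2\le\bar\pi|x|_*,\qquad\|F_x\|_4\le2\cdot3^j\,\bar\pi|x|_*. \tag{14}$$

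For a bound in the other direction, take $z\in[(1-2/M)T,(1-1/M)T]$. Since $(1-2/M)^M\ge1/16$, we have $\pi(z)\ge e^{-\nu T}16^{-j}\bar\pi$. Write $\Phi=\Phi_{x,h_0\sqrt z}$. Conditionally on $\zeta=z$, Hölder's inequality with exponents $2$, $8/3$, and $8$ gives

$$\|\Phi\|_2^4\le\widetilde E\big[|\Phi|S(z)\big]\ \|\Phi\|_4^3\ \|1/S(z)\|_4.$$

The last factor is at most $C$, because $S(z)$ is lognormal. By Lemma 4.2(b) and (c),

$$\widetilde E\big[|\Phi|S(z)\big]\ge c\,(16\cdot27)^{-j}|x|_*.$$

Integrate over these $z$, and note that $16\cdot16\cdot27\le A$. We obtain

$$\widetilde E\big[|F_x|\,S(\zeta\wedge T)\,(T-\zeta)^+\big]\ge cA^{-j}\bar\pi|x|_*. \tag{15}$$

(iii) *The payoff of a rule.* Let $J_*=E_xS(\zeta\wedge T)$, which does not depend on $x$. For a rule $\tau$, put

$$\Gamma_\tau=\int_0^\tau1\{t\ge\zeta\}S(t)\,dt.$$

Then $0\le\Gamma_\tau\le\Gamma_T$, and $\Gamma_T$ has second moment at most $C$ under both $P_0$ and $\widetilde P$. Optional stopping gives

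$$E_xS(\tau)=E_xS(\tau\wedge\zeta)+\sigma''a\,E_x[\xi_x\Gamma_\tau].$$

The return rate is nonnegative before $\zeta$. So the first term is at most $J_*$, with equality when $\tau\ge\zeta\wedge T$.

Since $E_0(\mathcal E_x-1)^2\le e^{a^2T}-1$, the quantity $E_x[\xi_x\Gamma_\tau]$ differs by at most $Ca$ from $E_0[\xi_x\Gamma_\tau]=\widetilde E[F_x\Gamma_\tau]$. Using $a^2\le n^{-1/2}$, we conclude that

$$J_{P_x}(\tau)\le J_*+\sigma''a\,\widetilde E[F_x\Gamma_\tau]+Cn^{-1/2}. \tag{16}$$

If $\tau\ge\zeta\wedge T$, the reverse inequality holds with $-C$ in place of $C$.

(iv) *The informed investor.* By Lemma 4.2(a), $|\cdot|_*$ is a norm, and it comes from an inner product. Take an orthonormal basis $e_1,\ldots,e_D$ for it. Draw

$$x=\varrho D^{-1/2}\sum_{l=1}^D\eta_le_l,$$

where the $\eta_l$ are independent uniform signs. Then $|x|_*=\varrho$.

For given $x$, let $\tau_x=T$ if $F_x>0$, and $\tau_x=\zeta\wedge T$ otherwise. This is a rule. Indeed, the change of volatility reveals $\zeta$, and $F_x$ is a function of the prices up to that time. After $\zeta$, the price is a $\widetilde P$-martingale, so

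$$\widetilde E[F_x\Gamma_{\tau_x}]=\widetilde E\big[F_x^+\,S(\zeta\wedge T)\,(T-\zeta)^+\big].$$

The vectors $x$ and $-x$ are equally likely. By (15) and the reverse of (16), the average over $x$ satisfies

$$EV(P_x)\ge J_*+cA^{-j}\delta-Cn^{-1/2}=J_*+(c2^j-C)n^{-1/2}. \tag{17}$$

(v) *The information in the data.* Put $L_0=\widetilde E[\mathcal E\mid\mathcal O]$. By Jensen's inequality, $\|1/L_0\|_2\le\|1/\mathcal E\|_2\le C$. On $\mathcal O$, the density of $P_x$ with respect to $P_0$ is

$$E_0[\mathcal E_x\mid\mathcal O]=1+aZ\frac{F_x}{L_0}+E_0[\mathcal E_x-1-a\xi_xZ\mid\mathcal O].$$

Under both $P_0$ and $\widetilde P$, given $w,N,\zeta$ and the path of $Y$ up to $\zeta\wedge T$, the variable $Z$ is centered normal with variance $(T-\zeta)^+$. Moreover, $F_x$ and $L_0$ depend on $Y$ only up to $\zeta\wedge T$. By (14), the chi-square divergence of $P_x$ from $P_0$ on $\mathcal O$ is therefore at most

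$$2a^2T\,\|F_x\|_4^2\,\|1/L_0\|_2+2(e^{a^2T}-1-a^2T)\le C(9^j\delta^2+a^4)\le\frac{C(6A)^{2j}}n.$$

Let $\mathcal I$ be the mutual information between $\eta$ and the $n$ paths. It is at most the average relative entropy of their law with respect to their law under $P_0$. Relative entropy is additive over independent paths and is bounded by the chi-square divergence. Hence $\mathcal I\le C(6A)^{2j}$.

The $\eta_l$ are independent, so their individual mutual informations with the data sum to at most $\mathcal I$. Pinsker's inequality then gives

$$\sum_lE\big(E[\eta_l\mid\text{data}]\big)^2\le2\mathcal I.$$

Consequently, the posterior mean $\hat x=E[x\mid\text{data}]$ satisfies

$$E|\hat x|_*\le C\varrho\,M^{-j/2}(6A)^j=C\varrho\,(2A)^{-j}. \tag{18}$$

(vi) *The learning investor.* Let $\hat\tau$ be chosen by any procedure. Condition on the data and on the procedure's independent randomization. By linearity in $x$, the conditional mean of $\widetilde E[F_x\Gamma_{\hat\tau}]$ is $\widetilde E[F_{\hat x}\Gamma_{\hat\tau}]$. By (14), this is at most $C\bar\pi|\hat x|_*$. Thus (16) and (18) give

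$$EJ_{P_x}(\hat\tau)\le J_*+C\delta(2A)^{-j}+Cn^{-1/2}\le J_*+Cn^{-1/2}.$$

Subtract this from (17). The loss averaged over $x$ is at least $(c2^j-C)n^{-1/2}$, so the same is true for some $x$. The choice of $j$ gives the asserted bound. □

### 4.3. One Regime.

The exponent $1/2$ is also optimal when $r=1$, and when the data form a single history. This follows from a standard two-point argument.

Consider two markets with volatility $\sigma$ and constant return rates $\mu$ and $-\mu$, where $0<\mu\le B$. A rule loses $\mu E_+\int_\tau^TS\,dt$ in the first and $\mu E_-\int_0^\tau S\,dt$ in the second. Let $L_\pm$ be the joint densities of the data and the new path with respect to the driftless market. For any procedure, the two expected losses add up to at least

$$\mu\int_0^TE\big[S(t)\min(L_+,L_-)\big]\,dt, \tag{19}$$

where $E$ refers to the driftless market.

Take $\mu=\sigma/\sqrt{(n+1)T}$ with $n$ large. Then $L_\pm=e^{\pm Z-1/2}$ for a standard normal $Z$. By Jensen's inequality, the integrand in (19) is at least $e^{-(\sigma^2T+3)/2}$. One of the two losses is therefore at least $cn^{-1/2}$. In these markets, consecutive pieces of one history are independent, so the bound covers both sampling schemes.

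## 5. Further Remarks.

The first two remarks keep the setting $\mathbb T=[0,T]$ and $G=S$.

### 5.1. Threshold Rules.

Tuning a target price and a stop-loss level cannot give Theorem 3.1. Suppose the regime never changes and is $(B,\sigma')$ or $(-B,\sigma'')$ with equal probabilities, where $\sigma'\ne\sigma''$. The optimal rule reads the volatility and either holds until $T$ or sells at once. A rule $\tau$ loses

$$\frac B2\Big(E_+\int_\tau^TS\,dt+E_-\int_0^\tau S\,dt\Big).$$

Let $\tau$ be the exit time of $\log S$ from $(-\theta^1,\theta^2)$, capped at $T$. If $\min(\theta^1,\theta^2)\le1$, then $\tau\le T/2$ whenever $\log S$ visits both $1$ and $-1$ before $T/2$. Otherwise, $\tau$ is at least the capped exit time from $(-1,1)$. In either case, the loss exceeds a positive constant that does not depend on the thresholds.

### 5.2. Volatility Levels.

The finite set $\Sigma$ cannot be replaced by an interval in Theorem 3.1. Take a constant regime, chosen uniformly from $2n$ regimes with distinct volatilities in $[1,2]$. Assign return rates $\pm B$ to the regimes by independent coin tosses.

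After $n$ independent paths, the volatility of the next path is new with probability at least $1/2$. The sign of its return rate is then independent of the data, although an investor who knows the model reads it at once. Applying (19) with no data bounds the average loss below by a positive constant independent of $n$. Thus arbitrarily many regimes can be accommodated, but arbitrarily many volatility levels cannot.

### 5.3. Concluding Remarks.

With a fixed horizon, bounded return rates and intensities, and finitely many known volatility levels, the optimal selling value can be approached at a nearly parametric rate without identifying the regimes. Three questions remain.

The first is computational. The features $\Psi$ and the set $H$ are constructed once, without data. However, constructing $H$ involves path-dependent stopping problems in the reference market, and we have not bounded that cost.

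Second, the correction factor in (1) has been shown necessary only for independent, continuously observed paths with $r\ge2$. For constant volatility, or for one history of a time-homogeneous chain, our results determine the exponent $1/2$ but not the finer factor.

Third, our constants grow quickly with $\lambda T$ and $h^2T$, and the exponent in Corollary 3.5 is not claimed to be optimal. The sharp rate for perpetual problems remains open.
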